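# SIMULTANEOUS GREEDY APPROXIMATION OF FAMILIES OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space with modulus of smoothness $\rho(u)\le\gamma u^q$, $1<q\le2$, and let $p=q/(q-1)$. With constant weakness, the Vector Weak Chebyshev Greedy Algorithm approximates $N$ elements of the closed convex hull of a dictionary with error $O((N/m)^{1/p})$ after $m$ steps. We ask what happens when the elements are arbitrarily many but span a space of dimension $d$. In a Hilbert space, $N$ can be replaced by $d$. In general the dimension enters the exponent. For any weakness sequence $\{t_k\}$ we prove the estimate

$$C(q,\gamma)\,d^{1/p}\Big(1+\sum_{k=1}^m t_k^P\Big)^{-1/P},\qquad P=\frac{p(d+1)}2 .$$

For each $d\ge2$ and each nonincreasing weakness sequence, this order is attained by a realization of the algorithm in an almost isometric renorming of $\ell_q$. The best guaranteed exponent is also of order $1/d$ in $L_r$, $1<r<\infty$, $r\ne2$, and in $\ell_2(Y)$ for every $Y$ with smoothness of power type that is not isometric to a Hilbert space.

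## 1. Introduction and historical survey

A simultaneous greedy algorithm approximates $N$ elements by one common set of elements of a dictionary. Its error bound deteriorates as $N$ grows, as it must if the elements are unrelated. Often they are related: they may be many linear mixtures of a few sources. This paper determines how much such an algorithm gains from linear dependence.

Let $X$ be a real smooth Banach space. Its modulus of smoothness is

$$\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1 .$$

For upper estimates we assume

$$\rho(u)\le\gamma u^q,\qquad 1<q\le2,\qquad\text{and write}\quad p:=q/(q-1). \tag{1.1}$$

A *dictionary* $\mathcal D$ is a symmetric set of unit vectors with dense span, and $A_1(\mathcal D)$ is its closed convex hull. A *family* is a nonempty compact set $K\subset A_1(\mathcal D)$. Its *rank* is $\dim\operatorname{span}K$.

If $\Phi$ is a finite-dimensional subspace and $f\notin\Phi$, there is a functional $F=F_{f,\Phi}$ with

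$$\|F\|\le1,\qquad F|_\Phi=0,\qquad F(f)=\operatorname{dist}(f,\Phi). \tag{1.2}$$

It norms the residual of every best approximant to $f$ from $\Phi$, so it is unique by smoothness. Let $\tau=\{t_k\}_{k=1}^\infty$, $0\le t_k\le1$, be a weakness sequence. The following algorithm is due to Leviatan and Temlyakov [LeT], who stated it for finite families.

**Vector Weak Chebyshev Greedy Algorithm (VWCGA).** *Start from $\Phi_0:=\{0\}$, and write*

$$E_m(f):=\operatorname{dist}(f,\Phi_m),\qquad R_m:=\max_{f\in K}E_m(f).$$

*For $m\ge1$, as long as $R_{m-1}>0$:*

1. *Choose $f\in K$ with $E_{m-1}(f)=R_{m-1}$, and put $F:=F_{f,\Phi_{m-1}}$.*
2. *Choose $\varphi_m\in\mathcal D$ with $F(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F(g)$.*
3. *Put $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$, and take a best approximant from $\Phi_m$ to each element of $K$.*

Infinite families are only a convenience: the first $m$ steps and the value $R_m$ are reproduced on a subfamily of at most $m+1$ elements.

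For one element this is Temlyakov's Weak Chebyshev Greedy Algorithm [T]. In a Hilbert space it is the Vector Weak Orthogonal Greedy Algorithm (VWOGA) of Lutoborski and Temlyakov [LuT]. The known rate is as follows.

**Theorem 1.1 ([LeT]).** *Under (1.1), for every family of $N$ elements,*

$$R_m\le C(q,\gamma)\,N^{1/p}\Big(\sum_{k=1}^mt_k^p\Big)^{-1/p}.$$

Further vector algorithms are studied in [LeT] and [WXYZ]. Theorem 1.1 gives no information when $N\ge m$, however small the rank is. We therefore ask: *can the number of elements in Theorem 1.1 be replaced by their rank $d$?* We have not found this question in the literature. For $t_k\equiv1$ the answers are these.

- In a Hilbert space it can: $R_m\le(2d/m)^{1/2}$ (Theorem 2.2).
- Under (1.1) one has $R_m=O(m^{-2/(p(d+1))})$, uniformly in $N$ (Theorem 2.1).
- For each $d\ge2$ this order is attained by a realization in a suitable space with smoothness of power type $q$ (Theorem 3.1). For $q=2$ the space can be arbitrarily close to a Hilbert space. The order is then $m^{-1/(d+1)}$, hence $m^{-1/3}$ already in rank two.
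- Let $X$ be $L_r$, $1<r<\infty$, $r\ne2$, or a smooth space $\ell_2(Y)$ with $Y$ not isometric to a Hilbert space. For each $d\ge2$ and $m$ there are a dictionary and a family of rank at most $d$ on which every realization has $R_m\ge cm^{-4/(d-1)}$ (Theorem 4.1).

Thus the Hilbert space estimate reflects an isometric property. The loss elsewhere is caused by the algorithm and can be avoided (Remark 3.2).

Two neighboring theories should be mentioned. If $X$ is strictly convex, $\mathcal D$ is its whole unit sphere and $t_k\equiv1$, then the VWCGA is the reduced basis greedy algorithm [BCDDPW], [DPW], which stops after $d$ steps on a family of rank $d$. The entropy estimates of [LS] and [LZ] for the Chebyshev algorithm concern one element and exploit compactness of the dictionary. Here the dictionary is arbitrary and the restriction is on the family.

We also record the origin of our tools. The exponent $(d+1)/2=1+(d-1)/2$ is related to the approximation of convex bodies by polytopes due to Dudley [Du] and to Bronshtein and Ivanov [BI]. Our use of the Moreau envelope [M] is an analytic version of their passage to a parallel body. Auxiliary dictionary elements that put a target into $A_1(\mathcal D)$ but are never selected are a familiar device in lower estimates; compare [LiT]. Section 4 uses the Fourier transform of a power of a norm. Such transforms, and the exceptional role of even powers, are classical in the isometric theory of $L_r$ [R], and a related harmonic argument gives the lower bounds for zonotopes in [BLM].

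## 2. Upper estimates

Both results of this section use only the following property of step $k$:

$$E_{k-1}(f)\,|F_{f,\Phi_{k-1}}(\varphi_k)|\ge t_kR_{k-1}^2\quad\text{for some }f\in K\setminus\Phi_{k-1}. \tag{2.1}$$

The VWCGA has this property, since $f\in A_1(\mathcal D)$ implies $\sup_{g\in\mathcal D}F(g)\ge F(f)=E_{k-1}(f)$. So does the Orthogonal Vector Weak Greedy Algorithm (OVWGA) of [LeT]. If step 1 only ensures $E_{k-1}(f)\ge\vartheta R_{k-1}$, then (2.1) holds with $\vartheta^2t_k$ in place of $t_k$.

**Theorem 2.1.** *Let $X$ satisfy (1.1), let $K\subset A_1(\mathcal D)$ be a family of rank at most $d$, and put $P:=p(d+1)/2$. For every weakness sequence and every realization of the VWCGA,*

$$R_m\le C(q,\gamma)\,d^{1/p}\Big(1+\sum_{k=1}^mt_k^P\Big)^{-1/P}. \tag{2.2}$$

*The same holds for any choice of $\varphi_k\in\mathcal D$ satisfying (2.1).*

*Proof.* The right-hand side increases with $d$, so we may assume that $V:=\operatorname{span}K$ has dimension $d$. We may also assume $R_m>0$.

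Let $f$ be as in (2.1), and put $F:=F_{f,\Phi_{k-1}}$ and $s:=|F(\varphi_k)|$. The definition of $\rho$, applied to the residual of $f$ and to $\pm\varphi_k$, gives

$$E_k(f)\le E_{k-1}(f)(1-us+2\gamma u^q),\qquad u\ge0 .$$

With $u=(s/4\gamma)^{p-1}$ this becomes $E_k(f)\le E_{k-1}(f)(1-cs^p)$, where $c=c(q,\gamma)>0$. Since $p\ge2$ and $E_{k-1}(f)\le R_{k-1}$, property (2.1) yields

$$E_{k-1}(f)^2-E_k(f)^2\ge cE_{k-1}(f)^2s^p\ge c\,t_k^pR_{k-1}^{p+2}. \tag{2.3}$$

We now turn this gain at one point into a gain on average. By John's theorem, $V$ has a Euclidean norm $|\cdot|$ whose unit ball $B$ satisfies $d^{-1/2}B\subset\operatorname{conv}(K\cup-K)\subset B$. Hence $E_k(x)\le\sqrt d\,R_k|x|$ on $V$.

Fix $\lambda\in\{1,\frac12,\frac14,\dots\}$ and let $I_\lambda:=\{1\le k\le m:\lambda/2<R_{k-1}\le\lambda\}$. Define

$$H_k(z):=\min_{x\in V}\big(\lambda^{-2}E_k(x)^2+|z-x|^2\big),\qquad \Delta_k:=H_{k-1}-H_k .$$

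The functions $H_k$ are convex and homogeneous of degree two, and $0\le H_k\le H_{k-1}\le|\cdot|^2$. The function $|\cdot|^2-H_k$ is a supremum of affine functions. Therefore $\Delta_k+|\cdot|^2$ is convex.

Let $k\in I_\lambda$, take $f$ and $F$ as above, and let $\xi\in V$ represent the functional $\lambda^{-2}E_{k-1}(f)F|_V$. Then $|\xi|\le\sqrt d$, and $2\xi$ is a subgradient of $\lambda^{-2}E_{k-1}^2$ at $f$. So for $z=f+\xi$ the minimum defining $H_{k-1}(z)$ is attained at $x=f$. Testing $H_k(z)$ with the same $x$ and using (2.3), we get

$$\Delta_k(z)\ge c\,2^{-p-2}(t_k\lambda)^p .$$

As $|z|^2\le4d$, it follows that

$$1\ge\mu_k:=\max_{|\omega|=1}\Delta_k(\omega)\ge c'(t_k\lambda)^p/d,\qquad c'=c'(q,\gamma)>0. \tag{2.4}$$

Let this maximum be attained at $\omega_0$. The convex function $\Delta_k+|\cdot|^2$ lies below $(1+\mu_k)|\cdot|^2$ and touches it at $\omega_0$. Its subgradient there is therefore $2(1+\mu_k)\omega_0$, and

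$$\Delta_k(\omega)+1\ge(1+\mu_k)(1-|\omega-\omega_0|^2),\qquad|\omega|=1 .$$

Thus $\Delta_k\ge\mu_k/2$ on the cap $|\omega-\omega_0|\le\sqrt{\mu_k}/2$. A cap of radius $r$ has normalized measure at least $\frac12(r/2)^{d-1}$ [B, Lemma 2.3]. Hence the mean of $\Delta_k$ over the sphere is at least $(\mu_k/16)^{(d+1)/2}$.

The functions $\Delta_k$ are nonnegative and their sum is at most $1$ on the sphere. By (2.4),

$$\sum_{k\in I_\lambda}t_k^P\le\big(C_1d^{1/p}/\lambda\big)^P,\qquad C_1=C_1(q,\gamma)\ge1 .$$

The sets $I_\lambda$ with $\lambda\ge R_m$ cover $\{1,\dots,m\}$. Summing the geometric series and using $R_m\le1$, we obtain

$$1+\sum_{k=1}^mt_k^P\le3\big(C_1d^{1/p}/R_m\big)^P,$$

which is (2.2). $\square$

In a Hilbert space the residual depends linearly on $f$, and much more is true.

**Theorem 2.2.** *Let $K\subset A_1(\mathcal D)$ be a family of rank at most $d$ in a Hilbert space. If (2.1) holds at every step, in particular for the VWOGA and the OVWGA, then*

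$$R_m^2\le2d\Big(\sum_{k=1}^mt_k^2\Big)^{-1}.$$

*Proof.* Assume $R_m>0$. Put $a_k:=R_{k-1}^2$, and let $f^k$ be the element in (2.1). Let $\psi_k$ be the normalized component of $\varphi_k$ orthogonal to $\Phi_{k-1}$, or zero if that component vanishes. After a change of sign, (2.1) gives $\langle f^k,\psi_k\rangle\ge t_ka_k$.

For $n\le m$ consider

$$A:=\big(t_ka_k\langle f^k,\psi_j\rangle\big)_{k,j=n}^m,\qquad U_n:=\sum_{k=n}^mt_k^2a_k^2 .$$

The matrix $A$ has rank at most $d$ and trace at least $U_n$. By Bessel's inequality,

$$\sum_{j=n}^m\langle f^k,\psi_j\rangle^2\le E_{n-1}(f^k)^2\le a_n,$$

so $\|A\|_{HS}^2\le U_na_n$. The classical inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_{HS}^2$ now gives $u_n:=U_n/d\le a_n$.

With $u_{m+1}:=0$, and since $a_n\ge\max(u_n,a_m)$,

$$\frac1d\sum_{n=1}^mt_n^2=\sum_{n=1}^m\frac{u_n-u_{n+1}}{a_n^2}\le\int_0^\infty\frac{du}{\max(u,a_m)^2}=\frac2{a_m}.$$

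Finally, $R_m^2\le a_m$. $\square$

**Remark 2.1.** The order $(d/m)^{1/2}$ is optimal for $m\ge d$. Take a symmetrized orthonormal basis as dictionary, and take $d$ averages of disjoint groups of $n=\lceil2m/d\rceil$ basis vectors. Any $m$ basis vectors leave a squared error of at least $1/(2n)$ for one of them.

## 3. Sharpness of the exponent

**Theorem 3.1.** *Let $1<q\le2$, $d\ge2$, $0<\theta\le\frac12$, and let $\tau$ be nonincreasing. There is a norm on $\ell_q$ such that*

$$(1+\theta)^{-1}\|x\|_q\le\|x\|\le(1-\theta)^{-1}\|x\|_q,\qquad\rho(u)\le\gamma(q)u^q, \tag{3.1}$$

*and there are a dictionary, a family $K\subset A_1(\mathcal D)$ of rank $d$ and a realization of the VWCGA for which*

$$R_m\ge c(q,d,\theta)\Big(1+\sum_{k=1}^mt_k^P\Big)^{-1/P},\qquad m=0,1,2,\dots$$

*Here $P=p(d+1)/2$, as before.*

Together with Theorem 2.1 this gives a convergence criterion.

**Corollary 3.1.** *Fix $1<q\le2$, $d\ge2$ and a nonincreasing $\tau$. The condition $\sum_kt_k^{p(d+1)/2}=\infty$ is necessary and sufficient in order that $R_m\to0$ for all spaces with smoothness of power type $q$, all dictionaries, all families of rank $d$ and all realizations of the VWCGA.*

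The construction proceeds in stages, each reducing the error by a relative amount of order $\eta$. Before this reduction takes place, the algorithm spends about $\eta^{-(d-1)/2}$ steps on dictionary elements each of which helps only a small part of the family. The next lemma produces these elements by tilting prescribed norming functionals towards new coordinates.

We use two standard inequalities; see [BCL]. For unit vectors $F,F'\in\ell_p$ and $x,x'\in\ell_q$,

$$2-\|F+F'\|_p\ge\frac{2^{1-p}}p\|F-F'\|_p^p,\qquad 2-\|x+x'\|_q\ge\frac{q-1}4\|x-x'\|_q^2. \tag{3.2}$$

**Lemma 3.1.** *Split the coordinates of $\ell_q$ into two groups, so that $\ell_q=Z\oplus_qW$. Let $F_a$, $a\in\mathcal A$, be unit vectors of $\ell_p$ supported on the coordinates of $Z$, and let $0\le\varepsilon_a\le\frac14$ satisfy*

$$\|F_a\pm F_b\|_p\le2-2\varepsilon_a-2\varepsilon_b,\qquad a\ne b. \tag{3.3}$$

*To the indices with $\varepsilon_a>0$ assign distinct basis vectors $y_a\in W$, and put*

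$$G_a:=F_a+\delta_ay_a^*,\qquad\delta_a:=\tfrac\theta2\varepsilon_a^{1/p}.$$

*If $\varepsilon_a=0$, put $G_a:=F_a$. Then there is a norm satisfying (3.1) such that $\|u\|\le\|u\|_q$ for $u\in Z$, and $\|G_a\|_*\le1$ for all $a$.*

*Proof.* Put $\nu_a:=\|G_a\|_p=(1+\delta_a^p)^{1/p}$ and $\beta_a:=1-(1-\theta)\nu_a$. Since $\delta_a^p\le\theta\varepsilon_a$, we have $\beta_a\ge\theta(1-\varepsilon_a)$. Define

$$\mathcal C:=\{x:\ \|x\|_q\le2\theta,\ |G_a(x)|\le\beta_a\text{ for all }a\},$$

and take $(1-\theta)B_{\ell_q}+\mathcal C$ as the new unit ball. The dual norm is

$$\|G\|_*=(1-\theta)\|G\|_p+\sup_{x\in\mathcal C}G(x).$$

This gives the first part of (3.1), and also $\|G_a\|_*\le1$.

Let $u\in Z$ and $\|u\|_q=1$. If $|F_a(u)|\le1-\varepsilon_a$ for all $a$, then $\theta u\in\mathcal C$, so $\|u\|\le1$.

Otherwise, after a change of sign, $F_a(u)>1-\varepsilon_a$ for some $a$, and necessarily $\varepsilon_a>0$. The vector $y:=\nu_a^{1-p}(u+\delta_a^{p-1}y_a)$ has $\|y\|_q=1$. It suffices to show that $\mathcal C$ contains

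$$x:=u-(1-\theta)y=\lambda u-(1-\theta)\nu_a^{1-p}\delta_a^{p-1}y_a,\qquad\lambda:=1-(1-\theta)\nu_a^{1-p}.$$

We have $\theta\le\lambda\le\theta+\delta_a^p\le\theta(1+\varepsilon_a)$. Hence $\|x\|_q\le\theta+2\delta_a\le2\theta$. Next,

$$0\le\theta(1-\varepsilon_a)-\delta_a^p\le G_a(x)\le\lambda-(1-\theta)\nu_a^{1-p}\delta_a^p=\beta_a .$$

For $b\ne a$, (3.3) gives $|F_b(u)|\le1-\varepsilon_a-2\varepsilon_b$, and so

$$|G_b(x)|=\lambda|F_b(u)|\le\theta(1+\varepsilon_a)(1-\varepsilon_a-2\varepsilon_b)\le\theta(1-\varepsilon_b)\le\beta_b .$$

Thus $x\in\mathcal C$.

It remains to estimate $\rho$. Let $\|G\|_*=\|G'\|_*=1$, and let $\hat G,\hat G'$ be their normalizations in $\ell_p$. By the triangle inequality,

$$\|G\|_p+\|G'\|_p-\|G+G'\|_p\ge\min(\|G\|_p,\|G'\|_p)\,(2-\|\hat G+\hat G'\|_p).$$

The second term of the dual norm is subadditive, and $(1-\theta)/(1+\theta)\ge\frac13$. Therefore

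$$2-\|G+G'\|_*\ge\tfrac13(2-\|\hat G+\hat G'\|_p).$$

Also $\|G-G'\|_*\le2\|\hat G-\hat G'\|_*/\|\hat G\|_*\le6\|\hat G-\hat G'\|_p$. By (3.2), the dual norm has modulus of convexity at least $c(p)\varepsilon^p$. Lindenstrauss' duality formula [LTz, Section 1.e] gives $\rho(u)\le\gamma(q)u^q$. $\square$

*Proof of Theorem 3.1.* Replacing $t_k$ by $\max(t_k,2^{-k})$, we may assume $t_k>0$. Indeed, a realization for the larger sequence is a realization for $\tau$, and the sum in the theorem changes by at most $1$.

**Step 1. Parameters.** Put $c_1:=\min\{2^{-p-1}/p,\ (q-1)/64\}$. Choose an integer $L\ge1$ and $0<c_0\le\frac14$ such that

$$L^{-1/p}\le(1-\theta)\tfrac\theta2c_1^{1/p},\qquad(1-c_0)^{-P/q}\le2,$$

and put $\kappa:=(c_0/L)^{1/p}<1$.

Let $S$ be the unit sphere of $\ell_q^d$, with unit vector basis $e_1,\dots,e_d$. Since $d\ge2$, the set $\{v\in S:\max_i|v_i|^q\le\frac34\}$ has nonempty interior in $S$. For $0<\eta\le\frac14$ it therefore has a finite subset $\mathcal N(\eta)$ with

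$$\|v\pm v'\|_q\ge\sqrt\eta\quad(v\ne v'),\qquad\#\mathcal N(\eta)\ge c(q,d)\,\eta^{-(d-1)/2}.$$

Starting from $s_0:=1$ and $m_0:=0$, define

$$\eta_k:=c_0(t_{m_k+1}s_k)^p,\qquad s_{k+1}:=s_k(1-\eta_k)^{1/q},\qquad m_{k+1}:=m_k+\#\mathcal N(\eta_k)+Ld .$$

The sequence $\eta_k$ is nonincreasing, and hence so is the sequence

$$w_n:=s_k(\eta_k/L)^{1/q},\qquad kL<n\le(k+1)L .$$

If $\lim s_k>0$, append to $w$ one more coordinate $w_\infty:=\lim s_k$. Let $w^{(n)}$ be $w$ with its first $n$ coordinates replaced by zeros. Then $\|w^{(kL)}\|_q=s_k$.

**Step 2. The norm.** Let $Z$ be the $\ell_q$-space of arrays whose rows are indexed by the coordinates of $w$ and which have $d$ columns. Denote its basis by $b_{n,i}$, and put $f_v:=w\otimes v$ for $v\in S$. Write $Jx$ for the norming functional of $x$ in the usual $\ell_q$-norm.

We apply Lemma 3.1 to two kinds of functionals:

- $F_{k,v}:=Jw^{(kL)}\otimes Jv$, for $k\ge0$ and $v\in\mathcal N(\eta_k)$, with $\varepsilon_{k,v}:=c_1\eta_k$;
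- all norm-one functionals supported in a single column, with $\varepsilon:=0$.

For two column functionals (3.3) is trivial. For the other pairs it suffices to show that

$$\|F_{k,v}\pm F\|_p\le2-4c_1\eta_k \tag{3.4}$$

when $F$ is a column functional or $F=F_{l,v'}$ with $l\ge k$ and $(l,v')\ne(k,v)$.

If $F$ is supported in column $i$, then $\|F_{k,v}\mp F\|_p^p\ge1-|v_i|^q\ge\frac14\ge\eta_k$. If $l>k$, the rows $kL<n\le(k+1)L$ alone give $\|F_{k,v}\mp F\|_p^p\ge\eta_k$. In both cases (3.4) follows from (3.2).

If $l=k$, the left-hand side of (3.4) equals $\|Jv\pm Jv'\|_p$. By symmetry consider the plus sign, and let $u\in S$ norm $Jv+Jv'$. One of $v,v'$, say $v$, is at distance at least $\sqrt{\eta_k}/2$ from $u$. By (3.2),

$$Jv(u)\le\|u+v\|_q-1\le1-(q-1)\eta_k/16,$$

and (3.4) follows again.

Let the basis of $W$ consist of the vectors $y_{k,v}$ and one more vector $z$. Let $X$ be $Z\oplus W$ with the norm of Lemma 3.1. Then $\|f_v\|\le1$. Also $\|b_{n,i}\|=1$, because $b_{n,i}^*$ is a column functional.

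**Step 3. The dictionary and the family.** For $v\in S$, the line $\kappa f_v+\mathbb Rz$ meets the unit sphere of $X$ in two points $g_v^+$ and $g_v^-$, and $\kappa f_v$ lies between them. Let $\mathcal D$ consist of

$$b_{n,i}\ \ (n<\infty),\qquad y_{k,v}/\|y_{k,v}\|,\qquad g_v^\pm\ \ (v\in S),$$

and their negatives. The span of $\mathcal D$ contains $z$ and all $f_v$, and so it is dense. The set $K:=\{\kappa f_v:v\in S\}$ is a compact subset of $A_1(\mathcal D)$ of rank $d$.

**Step 4. The realization.** Stage $k$ consists of the steps $m_k+1,\dots,m_{k+1}$. It has two parts.

(a) For each $v\in\mathcal N(\eta_k)$ in turn, choose the element $\kappa f_v$ and select $y_{k,v}/\|y_{k,v}\|$. Put $G:=G_{k,v}$.

(b) For $kL<n\le(k+1)L$ and $1\le i\le d$, in lexicographic order, choose the element $\kappa f_{e_i}$ and select $b_{n,i}$. Put $G:=Jw^{(n-1)}\otimes e_i^*$.

We check that these steps are admissible. In case (a) put $n:=kL+1$. Before the step, the current span $\Phi$ contains the first $n-1$ rows. By Lemma 3.1,

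$$\operatorname{dist}(\kappa f_u,\Phi)\le\kappa\|w^{(n-1)}\|_q\le\kappa s_k,\qquad u\in S. \tag{3.5}$$

The functional $G$ has norm at most one, annihilates $\Phi$, and takes the value $\kappa\|w^{(n-1)}\|_q$ at the chosen element. Hence that element has maximal error, and $G$ is its functional (1.2).

Since $G(z)=0$, (3.5) gives $|G(g_u^\pm)|\le\kappa s_k$ for all $u\in S$. Among the remaining dictionary elements, the selected one maximizes $G$, and its value is at least $(\eta_k/L)^{1/p}$. We verify this in the two cases.

In case (a) its value is at least $(1-\theta)\delta_{k,v}\ge(\eta_k/L)^{1/p}$, by the choice of $L$. The functional $G$ vanishes at the other vectors $y_{l,v'}$, and for finite $n'$,

$$|G(b_{n',i})|\le(w_{kL+1}/s_k)^{q-1}=(\eta_k/L)^{1/p}.$$

In case (b) its value is $(w_n/\|w^{(n-1)}\|_q)^{q-1}\ge(\eta_k/L)^{1/p}$. This is maximal because $w_n$ is nonincreasing and $G$ vanishes on $W$.

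Now $(\eta_k/L)^{1/p}=t_{m_k+1}\kappa s_k$, and $t_m\le t_{m_k+1}$ throughout stage $k$. So every step is admissible, and $R_{m_k}=\kappa s_k$.

**Step 5. Counting the steps.** Put $\Sigma_k:=\sum_{j=1}^{m_k}t_j^P$ and $x_k:=\eta_ks_k^{-P}$. Constants below depend on $q$, $d$ and $\theta$. By monotonicity of $\tau$,

$$\Sigma_{k+1}-\Sigma_k\ge\#\mathcal N(\eta_k)\,t_{m_{k+1}+1}^P\ge c\,\eta_{k+1}\Big(\frac{\eta_{k+1}}{\eta_k}\Big)^{(d-1)/2}s_{k+1}^{-P}.$$

Distinguishing the cases $\eta_{k+1}\ge\eta_k/4$ and $\eta_{k+1}<\eta_k/4$, and using $s_{k+1}^{-P}\le2s_k^{-P}$, we obtain

$$\Sigma_{k+1}-\Sigma_k\ge c'(\eta_{k+1}-\eta_k/4)s_{k+1}^{-P}\ge c'(x_{k+1}-x_k/2).$$

Since $x_0\le1$, summation gives $\sum_{k=0}^nx_k\le C(1+\Sigma_n)$.

On the other hand, convexity and the choice of $c_0$ give $(1-\eta)^{-P/q}-1\le\eta/c_0$ for $0\le\eta\le c_0$. Hence $s_{k+1}^{-P}-s_k^{-P}\le x_k/c_0$, and so $s_{n+1}^{-P}\le C(1+\Sigma_n)$. For $m_n\le m<m_{n+1}$ we conclude that

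$$R_m\ge\kappa s_{n+1}\ge c(1+\Sigma_n)^{-1/P}\ge c\Big(1+\sum_{j=1}^mt_j^P\Big)^{-1/P}.\qquad\square$$

**Remark 3.1.** The family just constructed lies in the span of the $d+1$ dictionary elements $g_{e_1}^+,\dots,g_{e_d}^+,g_{e_1}^-$. Its best simultaneous $(d+1)$-term error is therefore zero. The realization resolves ties in a prescribed way. The examples of the next section do not depend on such choices.

**Remark 3.2.** Given a family $K$ of rank $d$, choose $f^1,\dots,f^d\in K$ maximizing the absolute value of the determinant, as in Auerbach's lemma. By Cramer's rule, every $f\in K$ is a combination of these with coefficients in $[-1,1]$. Run the VWCGA on these $d$ elements only. Under (1.1), Theorem 1.1 gives

$$\max_{f\in K}E_m(f)\le C(q,\gamma)\,d^{1+1/p}\Big(\sum_{k=1}^mt_k^p\Big)^{-1/p}.$$

So for constant weakness, hiding all but $d$ elements from the algorithm improves the guaranteed exponent from $2/(p(d+1))$ to $1/p$, even for the hidden elements.

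## 4. Lower estimates in classical spaces

We now show that the dependence of the exponent on the rank is not a peculiarity of specially constructed norms. Recall that $X_0$ is *finitely representable* in $X$ if every finite-dimensional subspace of $X_0$ embeds into $X$ with distortion arbitrarily close to one.

**Theorem 4.1.** *Let $X$ be a smooth Banach space in which one of the following is finitely representable:*

- *$\ell_r$, with $1<r<\infty$ and $r\ne2$;*
- *$\ell_2(Y)$, with $Y$ not isometric to a Hilbert space.*

*For every $d\ge2$ there is $c=c(X,d)>0$ with the following property. For each $m\ge1$ and $0<t\le1$ there are a dictionary and a family of at most $m+1$ elements of $A_1(\mathcal D)$, of rank at most $d$, such that every realization of the VWCGA with $t_k\equiv t$ has*

$$R_m\ge c\,t\,m^{-4/(d-1)}.$$

Let $\alpha_d(X)$ be the supremum of those $\alpha$ for which $R_m=O(m^{-\alpha})$ holds uniformly over all dictionaries, all finite families of rank at most $d$ and all realizations with $t_k\equiv1$. By Figiel's theorem [F], $\ell_2(Y)$ inherits smoothness of power type $q$ from $Y$. Theorems 2.1, 2.2 and 4.1, with Remark 2.1, give the following dichotomy.

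**Corollary 4.1.** *Let $Y\ne\{0\}$ satisfy (1.1). If $Y$ is isometric to a Hilbert space, then $\alpha_d(\ell_2(Y))=\frac12$ for all $d$. Otherwise*

$$\frac2{p(d+1)}\le\alpha_d(\ell_2(Y))\le\frac4{d-1},\qquad d\ge2 .$$

*The same two bounds hold for $\ell_r$ and $L_r[0,1]$, $1<r<\infty$, $r\ne2$, with $p=\max\{2,r/(r-1)\}$.*

Fix $d\ge2$. For $0<\eta<1<A$, call $f^1,\dots,f^M,g^1,\dots,g^M$ an *$(M,\eta,A)$-system* if the $f^i$ span a space of dimension at most $d$ and, for every $i$,

$$\|f^i\|<A,\qquad\|f^i-g^i\|<1-\eta,\qquad\operatorname{dist}\big(f^i,\operatorname{span}\{g^j:j\ne i\}\big)>1. \tag{4.1}$$

Thus each $f^i$ is helped by its own $g^i$, and all the other $g^j$ together cannot replace it.

**Lemma 4.1.** *Let an infinite-dimensional smooth space $X$ contain an $(M,\eta,A)$-system, and let $0<t\le1$. Then there are a dictionary and a family of at most $M$ elements, of rank at most $d$, such that $R_{M-1}\ge t\eta/(2A^2)$ for every realization with $t_k\equiv t$.*

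*Proof.* Note that $0<\|g^i\|<2A$. Let $\mathcal F$ be the finite set of all functionals $F_{f^i,\Phi}$, where $\Phi$ is spanned by a subset of the $g^j$ and $f^i\notin\Phi$. Put $\kappa:=t\eta/(2A)$ and

$$\mathcal D:=\{\pm g^i/\|g^i\|\}_{i=1}^M\ \cup\ \{g:\|g\|=1,\ |F(g)|\le\kappa\text{ for all }F\in\mathcal F\}.$$

Take $z\ne0$ annihilated by $\mathcal F$. If $\|x\|\le\kappa$, the line $x+\mathbb Rz$ meets the unit sphere in two elements of $\mathcal D$, with $x$ between them. Hence $\mathcal D$ is a dictionary and $K:=\{\kappa f^i/A\}_{i=1}^M\subset A_1(\mathcal D)$.

Suppose that $\Phi_{k-1}$ is spanned by fewer than $M$ of the $g^j$. By (4.1), some $f^i$ is at distance greater than $1$ from $\Phi_{k-1}$, so $R_{k-1}>\kappa/A$. If the algorithm chooses $\kappa f^l/A$, its functional $F$ belongs to $\mathcal F$ and $F(f^l)>1$. Therefore $F(g^l)>\eta$, and

$$F(\varphi_k)\ge tF(g^l)/\|g^l\|>\kappa .$$

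So $\varphi_k$ is one of the elements $\pm g^j/\|g^j\|$. By induction, $R_{M-1}>\kappa/A$. $\square$

**Lemma 4.2.** *Let $U=(\mathbb R^\ell,\|\cdot\|_U)$ and $1<s<\infty$, and suppose that $Q:=\|\cdot\|_U^s$ is not a polynomial. There are an absolutely continuous probability measure $\mu$ on $\mathbb R^{\ell d}$ and $c=c(U,s,d)>0$ such that, for every $M\ge2$, the space $L_s(\mu;U)$ contains an $(M,\eta,2)$-system with*

$$\eta=cM^{-(s+\ell)/(d-1)}.$$

*Proof.* The function $Q$ is locally Lipschitz, and one of its partial derivatives is not a polynomial. The Fourier transform of that derivative is not supported at the origin. Hence there is a Schwartz function $a:\mathbb R^\ell\to\mathbb R^\ell$ such that $\hat a$ vanishes near the origin and $\int\nabla Q\cdot a>0$.

Since $Q$ is homogeneous, a dilation makes $\hat a$ vanish on $\{|\xi|\le2\}$. After multiplying $a$ by a small positive number, dominated convergence gives

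$$I:=\int_{\mathbb R^\ell}\big[Q(y)-Q(y-a(y))\big]\,dy>0 .$$

Identify $\mathbb R^{\ell d}$ with the $\ell\times d$ matrices $T$, with the Hilbert–Schmidt norm. Let $d\mu=\omega(T)\,dT$, where $\omega$ is a radial Schwartz probability density, $\omega(0)>0$, and $\hat\omega$ is supported in the unit ball. One may take the normalized square of the Fourier transform of a nonnegative radial bump function.

For a Euclidean unit vector $v\in\mathbb R^d$, the random vector $Tv$ has a bounded continuous density $\omega_0$. This density does not depend on $v$, and $\omega_0(0)>0$. For $h>0$ put

$$f_v(T):=Tv,\qquad g_v(T):=h\,a(Tv/h).$$

The $f_v$ lie in a $d$-dimensional space and have a common norm $\Lambda$. A change of variables gives

$$\Lambda^s-\|f_v-g_v\|^s=h^{s+\ell}\int\big[Q(y)-Q(y-a(y))\big]\omega_0(hy)\,dy .$$

The integral tends to $\omega_0(0)I>0$ as $h\to0$. Hence there are $c',h_0>0$ such that, for $h\le h_0$,

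$$\|f_v-g_v\|\le\Lambda(1-4\eta),\qquad\eta:=c'h^{s+\ell}<\tfrac14. \tag{4.2}$$

Now let $u$ be a unit vector with $\operatorname{dist}(v,\mathbb Ru)\ge h$. By Fourier inversion, for every $\zeta\in\mathbb R^\ell$,

$$\int e^{-i\langle\zeta,Tu\rangle}a(Tv/h)\,d\mu(T)=(2\pi)^{-\ell}\int\hat a(\xi)\,\hat\omega\big(\zeta u^{\mathsf T}-h^{-1}\xi v^{\mathsf T}\big)\,d\xi .$$

Multiplying the argument of $\hat\omega$ on the right by the projection onto $u^\perp$ shows that its norm is at least $h^{-1}|\xi|\operatorname{dist}(v,\mathbb Ru)\ge|\xi|$. So the integrand on the right vanishes identically. It follows that the conditional expectation $\mathbb E(g_v\mid Tu)$ is zero.

Conditional expectation is a contraction on $L_s(\mu;U)$ and fixes $f_u$. Therefore

$$\operatorname{dist}\big(f_u,\operatorname{span}\{g_v:\operatorname{dist}(v,\mathbb Ru)\ge h\}\big)\ge\Lambda. \tag{4.3}$$

For $h=c''M^{-1/(d-1)}$, with $c''\le h_0$ small enough, there are $M$ unit vectors each of which is at distance at least $h$ from the lines through the others. Multiply the corresponding $f_v$ and $g_v$ by $(1+\eta)/\Lambda$. Then (4.2) and (4.3) give (4.1) with $A=2$. $\square$

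*Proof of Theorem 4.1.* Systems can be transferred in two ways.

First, (4.1) consists of finitely many strict inequalities in a finite-dimensional subspace. So an $(M,\eta,A)$-system in a space finitely representable in $X$ gives one in $X$.

Second, an $(M,\eta,A)$-system in a quotient of a space $X_0$ gives an $(M,\eta,2dA)$-system in $X_0$. To see this, lift an Auerbach basis of $\operatorname{span}\{f^i\}$ to vectors of norm less than $2$, and extend the lifting linearly. This gives $\tilde f^i$ of norm less than $2dA$, spanning a space of dimension at most $d$. Lift $f^i-g^i$ to a vector $x^i$ of norm less than $1-\eta$, and put $\tilde g^i:=\tilde f^i-x^i$. The last condition in (4.1) persists because the quotient map does not increase distances.

We also use two classical facts; see [AK]. The space $L_s(\mu;U)$ is finitely representable in $\ell_s(U)$, by approximation with simple functions. And $L_{s'}$ embeds isometrically into $L_{r'}$ when $1<r'<s'\le2$. There are now three cases.

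- If $1<r<2$, apply Lemma 4.2 with $U=\mathbb R$ and $s=r$.
- If $r>2$, choose $2<s<\min(r,3)$ and apply Lemma 4.2 with $U=\mathbb R$. The conjugate exponents satisfy $1<r'<s'<2$, so by duality $L_s$ is isometric to a quotient of $L_r$. This covers even integers $r$, for which Lemma 4.2 does not apply directly.
- If $Y$ is not isometric to a Hilbert space, the Jordan–von Neumann theorem gives a non-Euclidean two-dimensional subspace $U\subset Y$. The square of its norm is not a polynomial. Apply Lemma 4.2 with this $U$ and $s=2$.

In every case $s+\ell\le4$. So for each $M\ge2$, the space $X$ contains an $(M,\eta,4d)$-system with $\eta\ge cM^{-4/(d-1)}$. Lemma 4.1 with $M=m+1$ completes the proof. $\square$

**Remark 4.1.** Corollary 4.1 determines $\alpha_d(L_r)$ only up to a factor independent of $d$. We do not know its exact value. Nor do we know whether Theorem 3.1 holds for weakness sequences that are not monotone.

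## References

[AK] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, 2006.

[B] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publ. **31** (1997), 1–58.

[BCL] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[BCDDPW] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal. **43** (2011), 1457–1472.

[BI] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852–853.

[BLM] J. Bourgain, J. Lindenstrauss and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math. **162** (1989), 73–141.

[DPW] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. **37** (2013), 455–466.

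[Du] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.

[F] T. Figiel, *On the moduli of convexity and smoothness*, Studia Math. **56** (1976), 121–155.

[LeT] D. Leviatan and V. N. Temlyakov, *Simultaneous greedy approximation in Banach spaces*, IMI Preprint 2003:26; J. Complexity **21** (2005), 275–293.

[LiT] E. D. Livshitz and V. N. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx. **19** (2003), 509–523.

[LS] Y. Li and J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci. **34** (2024), 779–802.

[LTz] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[LuT] A. Lutoborski and V. N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473.

[LZ] Y. Li and G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766 (2026).

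[M] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[R] W. Rudin, *$L^p$-isometries and equimeasurability*, Indiana Univ. Math. J. **25** (1976), 215–228.

[T] V. N. Temlyakov, *Greedy algorithms in Banach spaces*, Adv. Comput. Math. **14** (2001), 277–292.

[WXYZ] X. Wang, X. Xu, P. Ye and W. Zhang, *Approximation properties of some vector weak biorthogonal greedy algorithms*, Int. J. Wavelets Multiresolut. Inf. Process. **22** (2024), 2450033.
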